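# Sparse Center Classifiers for Every Power of an $\ell_p$ Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse center classifier assigns a datum to the nearer of two class centers that differ in at most $k$ features. Calafiore and Fracastoro showed that it can be trained to global optimality in quasi-linear time under the $\ell_1$ and squared $\ell_2$ criteria, both of which are sums over the features. We treat all criteria $\|\cdot\|_p^q$ with $1\le p<\infty$ and $q>0$, including the nonseparable criterion that defines the spatial median. For $n$ samples, $m$ features and any $k$, a randomized algorithm meets the sparsity constraint and comes within a factor $1+\varepsilon$ of the global optimum in time $2^{O(\varepsilon^{-\kappa})}mn\,\mathrm{polylog}(mn)$, where $\kappa=\max\{1,p/2\}$. For every $q\ne p$, exact training is strongly NP-hard, and this dependence on $\varepsilon$ is optimal under the Gap Exponential Time Hypothesis.

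## 1. Introduction

Center-based classifiers are attractive for large datasets because they are cheap to train and to apply. With many features, one also wants the decision to depend on only a few of them. With heavy-tailed data, one wants centers that resist outliers. The standard robust center in Euclidean geometry is the spatial median, which minimizes the sum of unsquared distances. This criterion couples the coordinates, so the benefit of selecting a feature depends on which other features are selected.

Shrunken centroids [17] select features by thresholding, and median classifiers [10] obtain robustness one coordinate at a time. Calafiore and Fracastoro [5] imposed a cardinality constraint on the difference of the centers. For the $\ell_1$ and squared $\ell_2$ criteria they solved the training problem exactly in $O(mn+m\log k)$ operations, by ranking the features. Their classifier was later used in decision trees for multiclass problems [4]. Zhao, Zhuang and Feng [19] combine spatial medians with feature thresholding for clustering, and prove statistical consistency rather than optimality for a training objective. Without sparsity, the spatial median can be approximated in nearly linear time [7]. Coresets [6, 16] reduce the number of samples in constrained center problems, but leave the search over feature sets to be done.

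In this paper we extend the global guarantee of [5] to every positive power of every $\ell_p$ norm with $p<\infty$, keeping a quasi-linear cost for arbitrary $k$. The method guesses the distances from all samples to the optimal centers at once, by drawing a Gaussian vector. We also prove a matching lower bound. It shows that, among these criteria, the separable ones are the only ones for which high accuracy is tractable. To our knowledge, both results are new even for the spatial median.

## 2. Preliminaries on center-based classifiers

The data are vectors $x^{(1)},\dots,x^{(n)}\in\mathbb R^m$ with labels $y_j\in\{+,-\}$. The classes have index sets $\mathcal J^\pm$, of sizes $n_\pm\ge1$, and sample $j$ has weight $w_j=1/n_{y_j}$. Fix $p\ge1$ and $q>0$, and put
$$r=q/p,\qquad \kappa=\max\{1,p/2\}.$$
For a pair of centers $\theta=(\theta^+,\theta^-)$, define
$$L_j(\theta)=\|x^{(j)}-\theta^{y_j}\|_p^p,\qquad J(\theta)=\sum_j w_j\|x^{(j)}-\theta^{y_j}\|_p^q=\sum_jw_jL_j(\theta)^r .$$
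Minimizing $J$ gives the centroids for $(p,q)=(2,2)$, the coordinatewise medians for $(1,1)$, and the spatial medians for $(2,1)$. A new datum $x$ is classified by the sign of
$$\sum_{i=1}^m\big(|x_i-\theta_i^-|^p-|x_i-\theta_i^+|^p\big).$$
A feature with $\theta_i^+=\theta_i^-$ plays no part in this decision. We call it *tied*.

The letters $C,c$ and the $O(\cdot)$ notation stand for positive constants that depend only on $p,q$ and may change between occurrences. In the upper bounds, real arithmetic, comparisons, roundings, powers, logarithms, and uniform or Gaussian draws have unit cost. The lower bounds concern the Turing model, with $p,q$ rational.

## 3. Sparse $(p,q)$-center classifiers

**Definition 1 (Sparse $(p,q)$-center classifier).** Given $k\le m$, a pair $\theta$ is *feasible* if $\|\theta^+-\theta^-\|_0\le k$. A sparse $(p,q)$-center classifier uses centers that solve
$$J^*=\min\{J(\theta):\ \theta\text{ feasible}\}.\tag{1}$$

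The minimum exists because $J$ is continuous and coercive and the feasible set is closed. The problems solved in [5] are the cases $p=q=1$ and $p=q=2$. The next three sections prove the following result.

**Theorem 1.** *Let $0<\varepsilon\le1/2$.*

1. *If $q=p$, a feasible $\theta$ with $J(\theta)\le(1+\varepsilon)J^*$ can be found in $O(mn\log(1/\varepsilon))$ operations. If also $p\in\{1,2\}$, an optimal one can be found in $O(mn)$ operations.*
2. *For all $p,q$, a randomized algorithm returns a feasible $\theta$ that satisfies $J(\theta)\le(1+\varepsilon)J^*$ with probability at least $2/3$. For every $k$, its number of operations is*
$$2^{O(\varepsilon^{-\kappa})}\,mn\,\mathrm{polylog}(mn).$$
3. *If $q\ne p$, problem (1) is strongly NP-hard and has no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$. Under Gap-ETH there is $c>0$ such that no randomized approximation scheme runs in time $2^{c\varepsilon^{-\kappa}}$ times a polynomial in the input size.*

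Part 1 is a routine extension of [5], needed as a subroutine. Parts 2 and 3 are the contribution of this paper.

## 4. Training the classifier when $q=p$

We allow arbitrary weights $v_j>0$ and minimize $\sum_jv_jL_j(\theta)$ over feasible pairs. Let $d_i^+$, $d_i^-$ and $d_i$ be the minima over $t$ of $\sum_jv_j|x_i^{(j)}-t|^p$, with the sum taken over $\mathcal J^+$, $\mathcal J^-$ and all samples, respectively. If the centers may differ only on a set $\mathcal D$, the least cost is
$$\sum_i d_i+\sum_{i\in\mathcal D}(d_i^++d_i^--d_i).$$
As in [5], the best set of size $k$ consists of the $k$ smallest differences. It can be found in $O(m)$ operations [3]. If each scalar problem is solved within a factor $1+\eta$, the same rule applied to the computed costs loses at most that factor.

For $p=2$ and $p=1$, a scalar problem is solved exactly in $O(n)$ operations by a weighted mean or median. For other $p$, normalize the weights to sum to one and let $\phi(t)$ be the $p$th root of the cost. This function is convex and 1-Lipschitz. Let $t^*$ minimize it and let $\mu$ be a weighted median. At least half the weight lies at distance at least $|t^*-\mu|$ from $t^*$. Hence $|t^*-\mu|\le2\phi(t^*)$ and $\phi(\mu)\le3\phi(t^*)$. Bisection on the sign of the derivative, started from $[\mu-2\phi(\mu),\mu+2\phi(\mu)]$, therefore reaches relative accuracy $\eta$ in $O(\log(1/\eta))$ steps. This gives part 1 of Theorem 1 in weighted form.

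**Proposition 1.** *For positive weights and $0<\eta\le1/2$, the sum $\sum_jv_jL_j(\theta)$ can be minimized over feasible pairs within a factor $1+\eta$ in $O(mn\log(1/\eta))$ operations. For $p\in\{1,2\}$ it can be minimized exactly in $O(mn)$ operations.*

## 5. Training the classifier when $q\ne p$

It suffices to obtain a factor $1+C\varepsilon$ for $\varepsilon$ below a small constant. We put $\delta=\sqrt\varepsilon$. We assume $J^*>0$, since $J^*=0$ only when each class is one repeated point and these two points form a feasible pair.

We need two tools. The first writes a $p$th power of a distance approximately as an inner product, in the spirit of Schoenberg's embeddings [15] but for all $p$. It is proved in Section 8.1.

**Proposition 2 (Euclidean representation).** *Given reals $z_1,\dots,z_\nu$, there is a matrix $M$ with $\nu$ rows and at most $\nu$ columns whose $j$th row has squared Euclidean norm $|z_j|^p$, and which has the following property. For each $t\in\mathbb R$ there is a vector $b$ with $\|b\|_2^2\le C\varepsilon^{1-\kappa}|t|^p$ and, for all $j$,*
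$$\big||z_j-t|^p-|z_j|^p-|t|^p-(Mb)_j\big|\le C\delta\,(|z_j|^p+|t|^p).$$
*Once the $z_j$ are sorted, computing $b$ or multiplying a vector by $M$ takes $O(\nu)$ operations.*

The second is the Gaussian shift argument, familiar from the proof of the dual Sudakov inequality [12]. For a standard Gaussian vector $g$, a fixed vector $b$ and a Borel set $\mathcal A$,
$$\Pr\{g+b\in\mathcal A\}\ge\tfrac12\quad\Longrightarrow\quad\Pr\{g\in\mathcal A\}\ge\tfrac14e^{-\|b\|_2^2}.\tag{2}$$
This follows from Cauchy–Schwarz, because the density ratio $e^{b^\top g-\|b\|_2^2/2}$ has second moment $e^{\|b\|_2^2}$.

### 5.1 Guessing the distances to the optimal centers

Given *anchors* $a^\pm\in\mathbb R^m$ and numbers $\rho_\pm>0$, define
$$z^{(j)}=x^{(j)}-a^{y_j},\qquad \lambda_\pm(\theta)=\|\theta^\pm-a^\pm\|_p^p,\qquad s_j=\|z^{(j)}\|_p^p+\rho_{y_j},\qquad \Sigma=\sum_jw_js_j^r.$$
We give $\mathbb R^n$ the inner product $\langle e,e'\rangle_s=\Sigma^{-1}\sum_jw_js_j^{r-2}e_je_j'$, so that $\|s\|_s=1$.

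For each feature $i$ and each class, apply Proposition 2 to the numbers $z_i^{(j)}$ of that class, with $t=\theta_i^\pm-a_i^\pm$. Multiply the matrix by $\sqrt{\rho_\pm}$ and divide the vector by $\sqrt{\rho_\pm}$. Placing the two classes in diagonal blocks gives a matrix $G_i$ with $n$ rows, independent of $\theta$, and a vector $b_i(\theta)$ depending only on $(\theta_i^+,\theta_i^-)$. Put $G=[G_1\cdots G_m]$ and $b=(b_1,\dots,b_m)$. Then
$$\|b_i(\theta)\|_2^2\le C\varepsilon^{1-\kappa}\sum_\pm|\theta_i^\pm-a_i^\pm|^p/\rho_\pm,\tag{3}$$
$$\big|L_j(\theta)-\|z^{(j)}\|_p^p-\lambda_{y_j}(\theta)-(Gb(\theta))_j\big|\le C\delta\big(\|z^{(j)}\|_p^p+\lambda_{y_j}(\theta)\big).\tag{4}$$

A subscript $B$ denotes restriction to a set $B$ of features. Let $\sigma_B=\mathbb E\|G_Bg_B\|_s^2$, which is additive in $B$. Row $j$ of $G$ has squared norm $\rho_{y_j}\|z^{(j)}\|_p^p\le s_j^2$. This and Cauchy–Schwarz give
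$$\mathbb E\|Gg\|_s^2=\sum_i\sigma_i\le1,\qquad \|G_Be\|_s^2\le\sigma_B\|e\|_2^2\quad\text{for all }e.\tag{5}$$

Let $\Gamma=2^p+2$ and $H=\lceil\varepsilon^{-1-1/r}\rceil$. A *guess* is produced as follows. Sampling a point near an optimal center and guessing its distance is a standard device in clustering [2].

1. Draw $a^\pm$ uniformly from the samples of the respective classes.
2. Apply Proposition 1 to the two-sample dataset $a^+,a^-$, with unit weights and $\eta=1/2$, obtaining $\hat\theta$. Put $U=(2J(\hat\theta))^{1/r}$ and $\tau=U/H$.
3. Draw $\rho_+,\rho_-$ independently and uniformly from $\{\tau,2\tau,\dots,H\tau\}$.
4. Draw a standard Gaussian $g$. Let $u_j$ be the point of $[s_j/\Gamma,\Gamma s_j]$ nearest to $s_j+\delta(Gg)_j$.

Fix an optimal pair $\theta_*$, and write $L^*$, $\lambda^*_\pm$ and $b^*$ for the values at $\theta_*$.

With probability at least $\varepsilon^2$, each anchor is among the $\lceil\varepsilon n_\pm\rceil$ samples of its class closest to $\theta_*^\pm$. Suppose so. In each class, the samples with $L_j^*<\lambda^*_{y_j}$ then have total weight less than $\varepsilon$. Hence $\lambda_\pm^*\le(2J^*)^{1/r}\le U$. Since $\theta_*$ is feasible in step 2, we also have $\lambda_\pm(\hat\theta)\le\frac32(\lambda_+^*+\lambda_-^*)$. The triangle inequality now gives $U^r=2J(\hat\theta)\le CJ^*$.

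With conditional probability at least $H^{-2}$, we have $\lambda_\pm^*\le\rho_\pm\le\lambda_\pm^*+\tau$. Suppose this too. The triangle inequality yields
$$L_j^*\le\Gamma s_j,\qquad s_j\le\Gamma\max\{L_j^*,\lambda^*_{y_j},\tau\}.$$
Thus $cJ^*\le\Sigma\le CJ^*$.

Call $j$ *regular* if $L_j^*\ge\max\{\lambda^*_{y_j},\tau/\varepsilon\}$. For such $j$ we have $L_j^*\in[s_j/\Gamma,\Gamma s_j]$ and $\tau\le\varepsilon\Gamma s_j$. The projection in step 4 cannot increase the error, so (4) gives
$$|u_j-L_j^*|\le|(G(\delta g-b^*))_j|+C\delta s_j.$$

Among the other indices, those with $L_j^*<\lambda^*_{y_j}$ have total weight at most $2\varepsilon$ and satisfy $s_j\le\Gamma U$. The rest satisfy $s_j\le\Gamma\tau/\varepsilon\le\Gamma\varepsilon^{1/r}U$. The sum of $w_js_j^r$ over irregular indices is therefore at most $C\varepsilon\Sigma$. Since $|u_j-L_j^*|\le\Gamma s_j$ for every $j$, we obtain
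$$\|u-L^*\|_s\le\|G(\delta g-b^*)\|_s+C\delta.$$

If $g$ had mean $b^*/\delta$, the first term would be at most $\sqrt2\,\delta$ with probability at least $1/2$, by (5). By (3), $\|b^*/\delta\|_2^2\le C\varepsilon^{-\kappa}$. Applying (2), and absorbing the factor $\varepsilon^2H^{-2}$, we reach the following conclusion.

**Proposition 3.** *With probability at least $2^{-C\varepsilon^{-\kappa}}$ a guess is successful, meaning that*
$$\lambda_\pm^*\le\rho_\pm,\qquad\Sigma\le CJ^*,\qquad\|u-L^*\|_s\le C\delta.\tag{6}$$

An error of order $\sqrt\varepsilon$ suffices because we use $u$ as a point of tangency. Define
$$T(L)=\sum_jw_j\big((1-r)u_j^r+ru_j^{r-1}L_j\big).$$
On any bounded subset of $[0,\infty)$ we have $|t^r-1-r(t-1)|\le C(t-1)^2$. Taking $t=L_j/u_j$ shows that
$$|J(\theta)-T(L(\theta))|\le C\Sigma\,\|L(\theta)-u\|_s^2\quad\text{whenever }L_j(\theta)=O(s_j)\text{ for all }j.\tag{7}$$
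In particular, a successful guess satisfies
$$T(L^*)\le(1+C\varepsilon)J^*.\tag{8}$$

### 5.2 The case $q<p$

Here $t^r$ is concave, so $J(\theta)\le T(L(\theta))$ for every $\theta$. This is the majorization behind Weiszfeld's iteration [18]. Minimizing $T(L(\theta))$ is the problem of Proposition 1 with weights $w_ju_j^{r-1}$, plus a nonnegative constant. After a successful guess, a $(1+\varepsilon)$-approximate minimizer satisfies
$$J(\theta)\le T(L(\theta))\le(1+\varepsilon)T(L^*)\le(1+C\varepsilon)J^*.$$
This establishes the next statement.

**Proposition 4.** *For $q<p$, the following trial returns a feasible pair of cost at most $(1+C\varepsilon)J^*$ with probability at least $2^{-C\varepsilon^{-\kappa}}$:*

1. *Produce a guess $u$.*
2. *Apply Proposition 1 with $v_j=w_ju_j^{r-1}$ and $\eta=\varepsilon$.*

**Remark 1 (Sparse spatial medians).** For $(p,q)=(2,1)$ no sorting is needed. Before projection, the guess is $\|z^{(j)}\|_2^2+\rho_\pm+\sqrt{\varepsilon\rho_\pm}\,g_\pm^\top z^{(j)}$, with one Gaussian vector $g_\pm\in\mathbb R^m$ per class. A trial is one sparse centroid computation with weights $w_j/\sqrt{u_j}$. The best of $2^{O(1/\varepsilon)}$ trials is $(1+\varepsilon)$-optimal with probability at least $2/3$, at a total cost of $2^{O(1/\varepsilon)}mn$.

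### 5.3 The case $q>p$

The tangent is now a lower bound, so we must also keep $L(\theta)$ close to $u$. We do this by a dynamic program steered by a second Gaussian vector. It uses the following variant of the rounding method for knapsack problems [11], proved in Section 8.2.

**Proposition 5 (Short lists).** *Suppose each of at most $m$ features has finitely many options, each carrying a vector in $[0,\infty)^5$ and a count in $\{0,1\}$. An assignment picks one option per feature and sums the vectors and counts. Given $\Omega\ge1$ and $0<\eta<1$, one can compute a list in which every assignment with entries at most $\Omega$ has a match. Here a match is an assignment with no larger count whose entries differ by at most $\eta$. The length of the list and the work per option are polynomial in $\Omega$, $1/\eta$ and $\log(2m)$.*

In the analysis we condition on a successful guess.

*Discretization.* Put $\eta_0=\varepsilon/H$. The grid for feature $i$ consists of $a_i^+$, $a_i^-$, and the points whose distance from one of them has the form $\eta_0(U/m)^{1/p}(1+\eta_0)^h\le U^{1/p}$, with $h=0,1,\dots$. Its size is polynomial in $1/\varepsilon$ and $\log(2m)$. An option is a pair of grid values, with count 1 if they differ.

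Round each coordinate of $\theta_*$ to its nearest grid point, using a fixed rule for ties. The result $\bar\theta$ is feasible. Each error is at most $\eta_0|\theta^\pm_{*,i}-a_i^\pm|+\eta_0(U/m)^{1/p}$, so
$$\|\bar\theta^\pm-\theta_*^\pm\|_p\le2\eta_0U^{1/p}\le2\varepsilon\rho_\pm^{1/p}.$$
Consequently $|L_j(\bar\theta)-L_j^*|\le C\varepsilon s_j$. Write $\bar b=b(\bar\theta)$ and define
$$\Phi(\theta)=\Big(\frac{\lambda_+(\theta)}{\rho_+},\ \frac{\lambda_-(\theta)}{\rho_-},\ \frac1\Sigma\sum_jw_ju_j^{r-1}L_j(\theta)\Big).$$
This vector is a sum of nonnegative contributions $\Phi_i$ of the features. We have $\|\Phi(\bar\theta)\|_\infty\le C_1$ for a constant $C_1$, and $\|\bar b\|_2^2\le C\varepsilon^{1-\kappa}$ by (3).

It is enough to find a feasible $\theta$ with
$$\|\Phi(\theta)-\Phi(\bar\theta)\|_\infty\le2\varepsilon,\qquad\|G(b(\theta)-\bar b)\|_s\le C\delta.\tag{9}$$
Indeed, the first bound gives $\lambda_\pm(\theta)\le C\rho_\pm$, hence $L_j(\theta)\le Cs_j$. It also gives $T(L(\theta))\le T(L^*)+C\varepsilon\Sigma$. Applying (4) to $\theta$ and $\bar\theta$ and using both bounds gives $\|L(\theta)-L(\bar\theta)\|_s\le C\delta$, hence $\|L(\theta)-u\|_s\le C\delta$. Then (6)–(8) imply $J(\theta)\le(1+C\varepsilon)J^*$.

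*The dynamic program.* By (5), greedy packing divides the features into $\ell=O(\varepsilon^{-\kappa})$ blocks $B$, each of which is a singleton or has $\sigma_B\le\varepsilon^\kappa$. Put $\eta=\varepsilon/\ell$ and draw a fresh standard Gaussian $g'$. An assignment to the blocks processed so far has a count, a partial sum $\Phi$, and a *residual*
$$Y=\sum_{B\text{ processed}}G_B(b_B-\delta g'_B).$$
Start from the empty assignment and process each block $B$ as follows.

1. If $B$ is a singleton, extend each stored assignment by every option. Otherwise extend it by every member of the list of Proposition 5 for $B$, with $\Omega=\varepsilon^{-\kappa}$ and accuracy $\eta$. The five entries of an option are the three entries of $\Phi_i$ and the positive and negative parts of $\langle Y,G_ib_i\rangle_s$, where $Y$ is the residual of the assignment being extended.
2. Discard extensions with count above $k$, with $\|\Phi\|_\infty>C_1+1$, or with $\|Y\|_s\ge1$.
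3. Divide $\mathbb R^4$ into cubes of side $\eta$. Among extensions with $(\Phi,\|Y\|_s^2)$ in the same cube, store one of least count.

Return the final stored assignment of least cost $J$, or $\hat\theta$ if there is none.

*Analysis.* Suppose first that $g'=\bar b/\delta+\tilde g$, with $\tilde g$ standard Gaussian. We follow one stored assignment through the blocks. At a singleton, we extend it by the option of $\bar\theta$. At any other block, we extend it by the first match of $\bar\theta_B$ in the list. A match exists because $C_1\le\Omega$ and, by (5) and $\|Y\|_s<1$,
$$\sum_{i\in B}|\langle Y,G_i\bar b_i\rangle_s|\le\sum_i\sqrt{\sigma_i}\,\|\bar b_i\|_2\le\|\bar b\|_2\le\Omega.$$
If the extension survives step 2, we pass to the assignment stored in its cube.

The count of the followed assignment never exceeds that of $\bar\theta$ on the same features. Its $\Phi$ deviates from that of $\bar\theta$ by at most $2\eta$ more per block, and so by at most $2\varepsilon$ in all. It can therefore be discarded only because of its residual.

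Let $D=G_B(b_B-\bar b_B)$ for the chosen extension. At a singleton $D=0$. At any other block, the matching property, (3) and (5) give
$$\langle Y,D\rangle_s\le2\eta,\qquad\|D\|_s^2\le2\varepsilon^\kappa(\|b_B\|_2^2+\|\bar b_B\|_2^2)\le C\varepsilon\big(\|\Phi_B(\bar\theta)\|_1+\eta\big).$$
The residual of the extension is $Y+D-\delta G_B\tilde g_B$. Both $Y$ and $D$ depend only on earlier blocks of $\tilde g$. Its conditional mean square is therefore $\|Y+D\|_s^2+\varepsilon\sigma_B$.

Let $W_h$ be the value of $\|Y\|_s^2$ for the followed assignment after $h$ blocks, with $W_h=1$ from the first discard onward. Step 3 changes $\|Y\|_s^2$ by at most $\eta$. If $B$ is the $h$th block, it follows that
$$\mathbb EW_h\le\mathbb EW_{h-1}+5\eta+C\varepsilon\big(\|\Phi_B(\bar\theta)\|_1+\eta\big)+\varepsilon\sigma_B.$$
Summing gives $\mathbb EW_\ell\le C\varepsilon$. By Markov's inequality, with probability at least $1/2$ we have both $W_\ell\le4C\varepsilon<1$ and $\|G\tilde g\|_s\le2$. The followed assignment then survives. Its final residual is $G(b(\theta)-\bar b)-\delta G\tilde g$, so it satisfies (9).

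Given the guess, the output is a function of $g'$ alone. Since $\|\bar b/\delta\|_2^2\le C\varepsilon^{-\kappa}$, inequality (2) transfers the conclusion to a standard Gaussian $g'$. Together with Proposition 3, this yields the following.

**Proposition 6.** *For $q>p$, a guess followed by the dynamic program returns a feasible pair of cost at most $(1+C\varepsilon)J^*$ with probability at least $2^{-C\varepsilon^{-\kappa}}$.*

**Remark 2 (Numerical complexity).** The values of each feature are sorted once, in $O(mn\log n)$ operations overall, since subtracting an anchor preserves the order within a class. A trial of Proposition 4 costs $O(mn\log(1/\varepsilon))$. The dynamic program stores $O(\eta^{-4})$ assignments per block, and evaluating an extension by $B$ costs $O(|B|n)$. A trial of Proposition 6 thus costs $mn$ times a polynomial in $1/\varepsilon$ and $\log(2m)$. Returning the best of $2^{O(\varepsilon^{-\kappa})}$ independent trials proves part 2 of Theorem 1.

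## 6. Hardness of training when $q\ne p$

By the PCP theorem [1], it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates some fixed positive fraction of the clauses. Gap-ETH [8, 13] asserts that, for some such fraction, this task needs randomized time $2^{\Omega(\nu)}$ on formulas with $\nu$ variables and $O(\nu)$ clauses. The reduction in [14] bounds the number of occurrences of each variable by a constant, while preserving satisfiability, a constant gap and linear size.

Form the usual conflict graph, as in [9, 14]. It has one vertex per literal occurrence, with edges within clauses and between opposite literals. Its degree is bounded, and its independence number is the largest number of simultaneously satisfiable clauses. Replace each vertex by two twins, both adjacent to the twins of its neighbors. Join each pair of twins by one or more parallel edges so that all degrees are equal. This preserves the independence number.

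Let $K$ be the number of clauses and let $e(Z)$ count the edges inside a vertex set $Z$. Every $Z$ contains an independent set of size at least $|Z|-e(Z)$. Thus, for constants $\Delta$ and $\gamma>0$, the following problem on $\Delta$-regular multigraphs with $N$ vertices is NP-hard, and needs time $2^{\Omega(N)}$ under Gap-ETH:

> Distinguish the case where some $K$-set has $e(Z)=0$ from the case where every $K$-set has $e(Z)\ge\gamma N$.

We encode the graph in the variance of a distance. Let $\varsigma=\operatorname{sgn}(r-1)$. Throughout, $N$ is large, and $o(1)$ refers to $N\to\infty$, uniformly over graphs and over the indicated arguments. The next result is proved in Section 8.3.

**Proposition 7 (Encoding a graph).** *One can construct in polynomial time a random vector $\xi\in\mathbb Z^N$, on a uniform sample space of size $O(N^2)$, with $\|\xi\|_p^p\le CN$ and with symmetric, identically distributed coordinates. For every fixed bounded interval $I$, it has the following properties, with constants depending on $I$ but not on $N$.*

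1. *The function $f(t)=\mathbb E|\xi_i+t|^p$ is Lipschitz on $I$. For $t\in I$,*
$$f(t)-f(0)\ge ct^2,\qquad f(1+t)+f(1-t)-2f(1)\ge ct^2.$$
2. *For $z\in I^N$,*
$$\operatorname{Var}\|\xi+z\|_p^p=N^{2-1/\kappa}\big(Q(z)+o(1)\big),\qquad Q(z)=\frac1N\sum_{\text{edges }il}\psi(z_i,z_l).$$
*Here $\psi$ is symmetric, locally Lipschitz and independent of $N$, and*
$$\psi_0:=\varsigma\big(\psi(1,1)-2\psi(0,1)+\psi(0,0)\big)>0.$$

### 6.1 A problem with an offset

Let $\Lambda$ be a large constant, to be fixed at the end of this subsection. Until then, the other constants do not depend on it. Put $P=\lceil(\Lambda N)^{1/p}\rceil$ and $R=P^p$. Let the two classes be distributed as $\pm(\mathbf1+\xi)$, and add $R$ to every $p$th power of a distance. With $z=\mathbf1-\theta^+$ and $z'=\mathbf1+\theta^-$, the resulting cost is
$$J_R=2R^r+rR^{r-1}F(z,z'),\qquad F(z,z')=\mathbb E\Psi(\|\xi+z\|_p^p)+\mathbb E\Psi(\|\xi+z'\|_p^p),$$
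where $\Psi(t)=\frac Rr\big((1+t/R)^r-1\big)$. On any interval $[0,CN]$, for large $\Lambda$,
$$\tfrac12\le\Psi'\le2,\qquad\Psi''=\frac{r-1}R\big(1+O(1/\Lambda)\big).\tag{10}$$
Feature $i$ is tied when $z_i+z_i'=2$. For a $K$-set $Z$, let $V(Z)$ be the minimum of $F$ with all features of $Z$ tied, and let $(z,z')$ attain it.

We first bound this minimizer. Comparison with $(\mathbf1,\mathbf1)$ gives $V(Z)\le CN$. By (10) and monotonicity of $\Psi$, some outcome of $\xi$ has $\|\xi+z\|_p^p\le CN$. By the triangle inequality all outcomes do, and the same holds for $z'$. Replacing one pair $(z_i,z'_i)$ by $(1,1)$ preserves the ties and, by (10), increases $F$ by at most
$$4f(1)-\tfrac12\big(f(z_i)+f(z_i')\big).$$
This quantity must be nonnegative. Since $f(t)\ge|t|^p$ by Jensen's inequality, and $f(1)\le C$, all coordinates of $z,z'$ are bounded by a constant. Proposition 7 therefore applies.

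Put $\mu(z)=\sum_if(z_i)$ and $\omega=|r-1|N^{2-1/\kappa}/R$. Taylor expansion about the means, using (10), gives
$$F(z,z')=\Psi(\mu(z))+\Psi(\mu(z'))+\omega\Big(\frac\varsigma2\big(Q(z)+Q(z')\big)+O(1/\Lambda)+o(1)\Big).\tag{11}$$
The same formula holds at the admissible point $(\mathbf1_Z,\mathbf1_Z)$, where $\mathbf 1_Z$ is the indicator vector of $Z$.

Let $\mu_0=\mu(\mathbf1_Z)=Kf(1)+(N-K)f(0)$ and $d^2=\|z-\mathbf1_Z\|_2^2+\|z'-\mathbf1_Z\|_2^2$. The ties and part 1 of Proposition 7 give
$$\mu(z)+\mu(z')-2\mu_0\ge cd^2,\qquad|\mu(z)-\mu_0|+|\mu(z')-\mu_0|\le C\sqrt N\,d.$$
Another use of (10) shows that, for large $\Lambda$,
$$\Psi(\mu(z))+\Psi(\mu(z'))-2\Psi(\mu_0)\ge cd^2-CNd^2/R\ge c'd^2.$$
Also, $Q(z)$ and $Q(z')$ are within $Cd/\sqrt N$ of $Q(\mathbf1_Z)$, and
$$c'd^2-C\omega d/\sqrt N\ge-C\omega^2/N=-\omega\cdot o(1).$$
Thus $(\mathbf1_Z,\mathbf1_Z)$ is optimal up to the error terms in (11). By regularity of the graph, $\varsigma Q(\mathbf1_Z)$ equals $\psi_0e(Z)/N$ plus a term independent of the $K$-set $Z$. Hence
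$$V(Z)=V_0+\omega\big(\psi_0e(Z)/N+O(1/\Lambda)+o(1)\big),$$
with $V_0$ independent of $Z$.

Fix $\Lambda$ so that the error inside the parentheses is at most $\psi_0\gamma/4$ in absolute value for large $N$. Write $J_R(Z)=2R^r+rR^{r-1}V(Z)$. This is at most $CR^r$, and $\omega/R\ge cN^{-1/\kappa}$. For some $c_1>0$ we conclude that
$$e(Z_0)=0,\quad e(Z)\ge\gamma N\quad\Longrightarrow\quad J_R(Z)\ge(1+c_1N^{-1/\kappa})\,J_R(Z_0).\tag{12}$$

### 6.2 Removing the offset

Choose $\varepsilon=\Theta(N^{-1/\kappa})$ so that $(1+\varepsilon)(1-\varepsilon)^{-1-q}<1+c_1N^{-1/\kappa}$, and put $n_0=\lceil\varepsilon^{-p}\rceil+1$. For each class and each outcome of $\xi$, take $\lceil n_0/\varepsilon\rceil$ copies of the sample $\pm(\mathbf1+\xi)$. Give every copy its own new feature, equal to $P$ on that sample and to zero on all others. Set $k=N-K$. This instance of (1) has polynomial size and integer entries of magnitude $O(N)$.

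Centers that vanish on the new features have cost exactly $J_R$. Hence $J^*\le J_R(Z_0)$ for every $K$-set $Z_0$.

Conversely, consider any center of either class. If at least $n_0$ of its new coordinates exceed $\varepsilon P$ in absolute value, the new features contribute at least $(n_0-1)\varepsilon^pR\ge R$ to every $L_j$ in that class. Otherwise, for all but at most $n_0$ samples of the class, the sample's own feature contributes at least $(1-\varepsilon)^pR$. The exceptions are at most an $\varepsilon$ fraction of the copies of any outcome.

A feasible $\theta$ ties at least $K$ of the first $N$ features. For any $K$-set $Z$ of these tied features, we obtain
$$J(\theta)\ge(1-\varepsilon)^{1+q}J_R(Z).$$
If the graph has an independent $K$-set and $J(\theta)\le(1+\varepsilon)J^*$, then (12) forces $e(Z)<\gamma N$. In the other case no such $Z$ exists. Counting the edges in $Z$ thus decides the graph problem, and we arrive at the following.

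**Proposition 8.** *For $q\ne p$, the graph problem on $N$ vertices reduces in polynomial time to finding a $(1+\varepsilon)$-optimal solution of (1), with $\varepsilon=\Theta(N^{-1/\kappa})$ and polynomially bounded integer data. The reduction uses only the selected feature set of that solution.*

Since $\varepsilon^{-\kappa}=\Theta(N)$, part 3 of Theorem 1 follows.

## 7. Conclusion

Sparse center classifiers can be trained to any fixed relative accuracy in quasi-linear time under every criterion $\|\cdot\|_p^q$, without relaxing the feature budget. The cost of accuracy is at most logarithmic when $q=p$. Under Gap-ETH it is $2^{\Theta(\varepsilon^{-\max\{1,p/2\}})}$ in every other case. These are worst-case results on the training objective. We have not optimized the constants or tested predictive accuracy, and the case $p=\infty$ is not covered.

## 8. Appendix

### 8.1 Proof of Proposition 2

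For $p=2$, take $M=(z_1,\dots,z_\nu)^\top$ and $b=-2t$. Suppose $p\ne2$. Let $d\pi(y)=p|y|^{p-1}dy$, and let $S_j$ be the segment between $0$ and $z_j$. The points $0,z_1,\dots,z_\nu$ cut the line into two rays and at most $\nu$ bounded intervals $I$ of positive length. Set $M_{jI}=\sqrt{\pi(I)}$ if $I\subseteq S_j$, and $M_{jI}=0$ otherwise. Row $j$ has squared norm $\pi(S_j)=|z_j|^p$.

For $t=0$ take $b=0$. Otherwise let $h(y)=|y-t|^p-|y|^p-|t|^p$. Since $h(0)=0$, integrating $h'$ gives
$$h(z_j)=\int_{S_j}\beta\,d\pi,\qquad\beta(y)=\operatorname{sgn}(1-t/y)\,|1-t/y|^{p-1}-1.$$
We have $|\beta(y)|\le C|t/y|^{p-1}$ for $0<|y|\le|t|$, and $|\beta(y)|\le C|t/y|$ for $|y|\ge|t|$.

Let $\bar\beta$ equal $\beta$ on $\delta|t|\le|y|\le|t|/\delta$ and vanish elsewhere. Set $b_I=\pi(I)^{-1/2}\int_I\bar\beta\,d\pi$, so that $(Mb)_j=\int_{S_j}\bar\beta\,d\pi$. The omitted region $|y|<\delta|t|$ contributes at most $C\delta|t|^p$. On $|y|>|t|/\delta$ we have $|\beta|\le C\delta$, so that region contributes at most $C\delta|z_j|^p$. This is the required error bound. By Cauchy–Schwarz,
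$$\|b\|_2^2\le\int\bar\beta^2d\pi\le C|t|^p\Big(\int_\delta^1y^{1-p}dy+\int_1^{1/\delta}y^{p-3}dy\Big)\le C|t|^p\delta^{-\max\{0,p-2\}}=C\varepsilon^{1-\kappa}|t|^p.$$
Each $b_I$ is obtained from two values of $h$, and multiplication by $M$ consists of cumulative sums outward from zero. $\square$

### 8.2 Proof of Proposition 5

Add $1/m$ to every entry of every option. This shifts all assignments equally, by at most 1. Place the features at the leaves of a balanced binary tree with $d=O(\log(2m))$ levels, and put $\alpha=\eta/(2d(\Omega+1))$.

At a leaf, list all options. At an internal node, list all unions of one stored assignment from each child. In both cases, drop the assignments with an entry above $\Omega+2$. Group the rest by the five integers $\lfloor\alpha^{-1}\ln(\text{entry})\rfloor$, and store one of least count from each group. All entries lie in $[1/m,\Omega+2]$, which gives the bounds on length and work.

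Fix an assignment whose original entries are at most $\Omega$. By induction, its restriction to a subtree with $h$ levels has a stored counterpart with no larger count and with entries within a factor $e^{\pm h\alpha}$. The counterpart is never dropped, because $(e^{d\alpha}-1)(\Omega+1)\le\eta$. The same inequality shows that the counterpart at the root is a match. $\square$

### 8.3 Proof of Proposition 7

Let $\zeta_1,\dots,\zeta_N$ be pairwise independent and uniform on $\{-1,0,1\}$. Pairwise nonproportional linear forms over $\mathbb F_3$ realize them on a uniform space of size $O(N)$. Write $\zeta_0$ for a single variable with this distribution, and $f_0(t)=\mathbb E|\zeta_0+t|^p$.

*Case $p\le2$.* Greedily color the edges with $2\Delta$ colors so that each color class is a matching. Draw a color uniformly, independently of $\zeta$. Put $\xi=\zeta$, except that $\xi_l=\varsigma\zeta_i$ for every edge $il$ of that color with $i<l$.

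Given the color, all coordinates are uniform on $\{-1,0,1\}$, and two coordinates are independent unless they are matched. Hence $f=f_0$, and the variance is exactly $NQ(z)$, with
$$\Delta\,\psi(a,b)=\operatorname{Var}|\zeta_0+a|^p+\operatorname{Var}|\zeta_0+b|^p+\operatorname{Cov}\big(|\zeta_0+a|^p,|\varsigma\zeta_0+b|^p\big).$$
This function is symmetric and locally Lipschitz. With $h(t)=|t+1|^p-|t|^p$, we have $\Delta\psi_0=\varsigma\operatorname{Cov}(h(\zeta_0),h(\varsigma\zeta_0))$. This is positive because $h$ is nondecreasing and $h(1)>h(-1)$.

*Case $p>2$.* Put $A=\lceil N^{1/p}\rceil$. Draw an edge $il$ and a sign $\chi$ uniformly, independently of each other and of $\zeta$. Put $\xi=\zeta$, except that $\xi_i=\chi A$ and $\xi_l=\varsigma\chi A$. By regularity,
$$f(t)=(1-2/N)f_0(t)+\big(|t+A|^p+|t-A|^p\big)/N.$$
For $z$ with bounded coordinates,
$$\|\xi+z\|_p^p=\|\zeta+z\|_p^p+2A^p+pA^{p-1}\chi(z_i+\varsigma z_l)+O(A^{p-2}).$$
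The first term has standard deviation $O(\sqrt N)=o(A^{p-1})$. The variance formula therefore holds with $\psi(a,b)=2p^2(a+\varsigma b)^2/\Delta$, and $\psi_0=4p^2/\Delta$.

In both cases $\|\xi\|_p^p\le CN$. The function $f$ is convex and is bounded on bounded intervals uniformly in $N$, so it is uniformly Lipschitz on them. Since $f-f_0/2$ is even and convex, it remains to check the growth bounds for $f_0$. As $f_0$ is even, both are bounds on symmetric second differences, at $0$ and at $1$. For $p\le2$, each of these differences is at least $\frac23|t|^p$, which is at least $ct^2$ on $I$. For $p>2$, the bounds follow from $f_0''\ge c$. $\square$
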